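# On the Filter Order of Compressive Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive spectral clustering replaces the $k$ leading eigenvectors of a graph Laplacian by a few random signals passed through a polynomial filter. Its cost is proportional to the order of the filter. We determine the worst-case order needed for consistency on dense stochastic block models with $n$ vertices and polynomially many equal blocks. The answer changes abruptly with the least nonzero eigenvalue $\bar\lambda$ of the population Laplacian. When $\bar\lambda$ is polynomially larger than $(nk)^{-1/4}$, order two suffices. When it is polynomially smaller, the order must grow as a power of $n$, although exact spectral clustering remains consistent down to $\bar\lambda\approx n^{-1/2}$. We find the exponent, both for filters fixed in advance and for filters tuned to the observed graph. In part of this range, filtering needs as many matrix-vector products as subspace iteration for all $k$ eigenvectors, up to a constant factor.

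**Keywords:** spectral methods, graph filtering, stochastic block model, lower bounds

## 1 Introduction

Spectral clustering embeds the vertices of a graph using $k$ eigenvectors of its normalized Laplacian $L$ and then runs $k$-means. Its consistency under the stochastic block model (SBM) is well understood (Rohe et al., 2011; Lei and Rinaldo, 2015), but the eigenvectors are expensive when $k$ is large. Compressive methods use instead the embedding $h(L)R$, where $h$ is a polynomial of order $p$ and $R$ holds $d=O(\log n)$ random signals (Ramasamy and Madhow, 2015; Tremblay et al., 2016). This takes $pd$ matrix-vector products, so the saving depends on $p$ being small.

Pydi and Dukkipati (2017) analyzed this method on dense SBMs with a growing number of blocks. They assume $\bar\lambda=\Omega(n^{-1/4}\log n)$, and their error bound contains the distance $e_n$ between $h$ and the ideal low-pass filter. They leave open what order is required, and whether their results are optimal.

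Other guarantees assume either that the leading eigenvalues are similar or that many signals are used. Macgregor (2023) shows that $O(\log k)$ signals and logarithmic order suffice when the $k$ leading eigenvalues are close to one and the next is not. Mukherjee and Zhang (2022) use logarithmic powers in the symmetric SBM, and raise the case of dissimilar eigenvalues as a challenge. Boutsidis et al. (2015) and Zhang and Tang (2022) use at least $k$ signals, and the latter find sharp thresholds for the number of power steps. The matrix-vector lower bounds of Simchowitz et al. (2018), Bakshi and Narayanan (2023) and Zhang et al. (2026) apply to algorithms that output a leading subspace or a low-rank approximation. A compressive method outputs neither, so those bounds do not cover it.

In this paper, we allow an arbitrary block matrix and determine the order that the clustering task itself requires.

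### Contributions

Let the model have $k\asymp n^\kappa$ equal blocks and $\bar\lambda\ge n^{-\alpha}$, where $0<\kappa<2\alpha<1$. Define

$$\ell=\Big\lceil\frac{1-\kappa}{1-2\alpha}\Big\rceil,\qquad \beta=\alpha-\frac{1-2\alpha}{2(\ell-1)},\qquad \gamma=\min\Big\{\kappa,\frac{2\beta}{3}\Big\}.\tag{1}$$

We prove the following results (Theorems 11 and 12).

1. If $4\alpha<1+\kappa$, the filter $h(x)=x^2$ is consistent with $O(\log n)$ signals. This range includes the eigengap assumed by Pydi and Dukkipati. No eigenvalue has to be estimated, and $e_n$ tends to one.
2. If $4\alpha>1+\kappa$ and $d=n^{o(1)}$, the necessary and sufficient order is $n^{\beta+o(1)}$ for filters fixed in advance and $n^{\gamma+o(1)}$ for filters tuned to the graph. Sufficiency is proved when the ratio defining $\ell$ is not an integer.
3. For every $\alpha>1/4$ and all small $\kappa$, consistency requires $p(d+\log n)=\Omega(k)$, whatever the number of signals. So for a guarantee that covers all small $\kappa$, the exponent $1/4$ in their assumption cannot be raised without losing the saving in matrix-vector products.

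The lower bounds are not specific to the $k$-means optimum. On our examples, every partition of the embedded points by hyperplanes misclusters at least a fraction $1/2-o(1)$ of the vertices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $Y_{i*}$ for row $i$ of $Y$. Positive constants $c,C$ may depend on $\alpha$ and $\kappa$ and may change from line to line. An event holds *with high probability* (w.h.p.) if its probability tends to one. The letter $\xi$ denotes a standard normal variable, and $J=\mathbf 1\mathbf 1^T/n$. For a polynomial $q$, put $\|q\|_{\rm sc}^2=\int q^2\,d\mathrm{sc}$, where $\mathrm{sc}$ is the semicircle law on $[-2,2]$.

Besides textbook concentration and perturbation inequalities, we use the following known facts.

**Theorem 1 (Random Matrices).** *Let $S$ be a symmetric $n\times n$ matrix with independent uniform signs on and above the diagonal, and let $\hat S=S/\sqrt n$.*

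1. *W.h.p., $\|\hat S\|\le3$. Any symmetric matrix with independent, centered, uniformly bounded entries on and above the diagonal has norm $O(\sqrt n)$ w.h.p.*
2. *For each fixed $r$, $\max_i|(\hat S^r)_{ii}-\int y^r\,d\mathrm{sc}(y)|\to0$ in probability.*
3. *For $m\ge d$, with probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times d$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt m$.*

**Proof.** See Füredi and Komlós (1981) and Vershynin (2018) for Statement 1, and Davidson and Szarek (2001) for Statement 3. By the local semicircle law (Benaych-Georges and Knowles, 2016, Theorem 2.6), the diagonal resolvent entries of $\hat S$ at any fixed nonreal point converge, uniformly in $i$, to the Stieltjes transform of $\mathrm{sc}$. Together with $\|\hat S\|\le3$, this gives Statement 2. ∎

### 2.2 Stochastic Block Model

Fix $0<\kappa<2\alpha<1$. Let $n$ run through the powers of two, and put

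$$k=2^{\lfloor\kappa\log_2n\rfloor},\qquad s=n/k,\qquad\lambda=n^{-\alpha},\qquad\theta=n\lambda^2.$$

By (1), we have $\ell\ge2$ and

$$\theta^{\ell-1}/s\le n^{-c},\qquad s\le2\theta^\ell,\qquad (n^{-\beta}/\lambda)^{2\ell-2}=\theta.\tag{2}$$

The vertices form $k$ blocks of size $s$, and $g(i)$ is the block of vertex $i$. Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix and let $\Pi=ZZ^T/s$ be the projection onto block-constant vectors. For a symmetric $B\in[0,1]^{k\times k}$, put $\mathscr W=ZBZ^T$. The adjacency matrix $W$ is symmetric, with zero diagonal and independent Bernoulli$(\mathscr W_{ij})$ entries above it.

Let $D$ and $\mathscr D$ be the diagonal matrices of row sums of $W$ and $\mathscr W$, and define

$$L=D^{-1/2}WD^{-1/2},\qquad\mathscr L=\mathscr D^{-1/2}\mathscr W\mathscr D^{-1/2},\qquad\tau=\min_i\mathscr D_{ii}/n.$$

The eigenpairs of $L$ are $(\lambda_a,u_a)$, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The $k$th largest absolute eigenvalue of $\mathscr L$ is $\bar\lambda$. A model is *admissible* if it satisfies two assumptions.

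**Assumption 1 (Eigengap).** $\bar\lambda\ge\lambda$.

**Assumption 2 (Density).** $\tau^2>2/\log n$.

Assumption 2 is the one used by Rohe et al. (2011) and by Pydi and Dukkipati (2017). Since $k\bar\lambda^2\le\|\mathscr L\|_F^2\le1/\tau$, no large model would be admissible if $\kappa$ exceeded $2\alpha$.

**Lemma 2 (Concentration of the Laplacian).** *For admissible models, w.h.p.,*

$$\|L-\mathscr L\|\le\nu:=\frac{C\log n}{\sqrt n},\qquad\|L\|_F^2\le\log n.$$

*In particular, $|\lambda_k|\ge\bar\lambda/2$ and $|\lambda_{k+1}|\le\nu$.*

**Proof.** Theorem 1 gives $\|W-\mathscr W\|\le C\sqrt n$. Hoeffding's inequality gives $|D_{ii}/\mathscr D_{ii}-1|\le C\sqrt{\log n}/(\tau\sqrt n)$ for all $i$. As $\|\mathscr L\|=1$, these imply the first bound. Next, $\|L\|_F^2=\sum_{i,j}W_{ij}/(D_{ii}D_{jj})\le n/\min_jD_{jj}\le2/\tau$. The last claim follows from Weyl's inequality, since $\nu=o(\lambda)$. ∎

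### 2.3 Compressive Spectral Clustering

We study the algorithm analyzed by Pydi and Dukkipati (2017), with the filter left free.

> **Algorithm 1: Clustering with a polynomial filter**
>
> **Input:** Laplacian $L$, integers $k$ and $d$, a nonzero real polynomial $h$.
>
> 1. Draw $R\in\mathbb R^{n\times d}$ with independent standard normal entries.
> 2. Compute $Y=h(L)R$.
> 3. Minimize $\|\hat Y-Y\|_F$ over matrices $\hat Y$ with at most $k$ distinct rows.
>
> **Output:** The partition of the vertices by their rows in $\hat Y$.

The *error* of a partition into $k$ possibly empty clusters is the fraction of misplaced vertices under the best matching of clusters to blocks. A filter is *fixed* if it depends only on $n,\alpha,\kappa$, and *tuned* if it may also depend on $W$. It is *consistent* if the error tends to zero in probability along every sequence of admissible models.

A partition is *linearly separated in $Y$* if, for any two clusters, there are $w\ne0$ and $t$ such that $Y_{i*}w\ge t$ on the first and $Y_{i*}w\le t$ on the second. This holds whenever each point is assigned to a nearest member of a set of distinct centers, even after an invertible linear map. It therefore covers Algorithm 1, Lloyd's iterations, and $k$-means after orthonormalization.

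A family of filters *fails* on a sequence of models if, for every $\eta>0$, the following holds w.h.p.: for all $h$ in the family, every partition that is linearly separated in $h(L)R$ has error at least $1/2-\eta$.

The upper bounds use a standard rounding argument (Rohe et al., 2011; Lei and Rinaldo, 2015).

**Lemma 3 (Rounding).** *If the $k$ block means of the rows of $Y$ are at pairwise distance at least $\Delta$, then Step 3 has error at most $32\|(I-\Pi)Y\|_F^2/(n\Delta^2)$.*

**Proof.** By optimality, $\|\hat Y-\Pi Y\|_F\le2\|(I-\Pi)Y\|_F$. Call $i$ bad if $\|(\hat Y-\Pi Y)_{i*}\|\ge\Delta/2$, and good otherwise. There are $b\le16\|(I-\Pi)Y\|_F^2/\Delta^2$ bad vertices, and good vertices of different blocks lie in different clusters. At most $b/s$ blocks have no good vertex. As there are only $k$ clusters, at most $b/s$ blocks have good vertices in more than one cluster. Some matching therefore misplaces at most $2b$ vertices. ∎

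### 2.4 Polynomial Filters

Let $Q$ have degree at most $m$, with $|Q|\le1$ on $[-1,1]$. The classical inequalities of Bernstein and Chebyshev (see Borwein and Erdélyi, 1995) give

$$|Q'(x)|\le\frac m{\sqrt{1-x^2}}\ \ (|x|<1),\qquad|Q(x)|\le(2|x|)^m\ \ (|x|\ge1),\qquad|Q(\zeta)|\le e^{m|\zeta|}\ \ (\zeta\in\mathbb C).\tag{3}$$

The last bound uses $|\zeta\pm\sqrt{\zeta^2-1}|\le e^{|\zeta|}$.

For odd $m$, let $K_m(x)=T_m(x)/(mx)$, where $T_m$ is the Chebyshev polynomial. Then $K_m$ has degree $m-1$, and $|K_m(\sin\phi)|=|\sin m\phi|/(m|\sin\phi|)$. Hence

$$|K_m(0)|=1,\qquad|K_m(x)|\le\min\{1,1/(m|x|)\}\quad\text{on }[-1,1].\tag{4}$$

## 3 SBM and Polynomial Filtering

Section 3.1 bounds the error of an arbitrary filter, and Section 3.2 constructs filters that make the bound small. Section 3.3 introduces the hard models. Section 3.4 describes their embeddings.

### 3.1 Noise in the Filtered Embedding

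An eigenvector with eigenvalue $x$ is within $\nu/|x|$ of a block-constant vector. This leads to a bound that does not mention the ideal filter.

**Theorem 4 (Error of an Arbitrary Filter).** *Let the model be admissible, let $d\ge48\log n$, and let $h$ be any real function, possibly depending on $W$. W.h.p., the error of Algorithm 1 is at most*

$$128\log n\cdot\frac{\sum_{a=1}^nh(\lambda_a)^2\min\{1,\nu^2/\lambda_a^2\}}{k\,\min_{a\le k}h(\lambda_a)^2}.\tag{5}$$

**Proof.** See Appendix A.1. ∎

For the ideal filter, which is the indicator of $|x|\ge|\lambda_k|$, the bound is $O(\log^3n/\theta)$. So the ideal filter is consistent for every $\alpha<1/2$, and the failures below are caused by the restriction on the order.

### 3.2 Designing the Filter

The $n-k$ trailing eigenvalues have size at most about $n^{-1/2}$. A zero of order $\ell$ at the origin suppresses them. A filter that starts as $x^\ell$ must then level off at some scale $\delta$, or it will amplify the noise in the eigenvectors with larger eigenvalues.

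**Lemma 5 (Filters That Level Off).** *Let $\delta>0$, let $m\ge3$ be odd, and suppose that $\mathcal O=\{a:|\lambda_a|>m\delta\}$ has at most $m^2$ elements. Put*

$$f(x)=1-K_m\Big(\frac x{m\delta}\Big)^2\prod_{a\in\mathcal O}\Big(1-\frac{x^2}{\lambda_a^2}\Big).$$

*Let $h=f^{\ell/2}$ if $\ell$ is even, and $h=(x/\delta)f^{(\ell-1)/2}$ if $\ell$ is odd. Then $h$ has order at most $\ell(m+|\mathcal O|)$, and every eigenvalue $x$ of $L$ satisfies*

$$c\min\{1,|x|/\delta\}^\ell\le|h(x)|\le C\min\{|x|/\delta,\ (|x|/\delta)^\ell\}.$$

**Proof.** See Appendix A.2. ∎

A fixed filter takes $m\approx1/\delta$, so that $\mathcal O$ is empty. A tuned filter can take $m\approx\min\{k,\delta^{-2/3}\}$, because a dense graph has few large eigenvalues. Placing roots at outlying eigenvalues is a device from the analysis of conjugate gradients (Axelsson and Lindskog, 1986). A similar balance produces the exponent $1/3$ of Bakshi et al. (2022).

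### 3.3 A Block Model with Twin Blocks

The lower bound starts from the fact that a polynomial of low order cannot be large near the origin and small on a whole grid. For $\delta>0$ and a nonzero integer $j$, put

$$I_j=\big[(j-\tfrac14)\delta,\ (j+\tfrac14)\delta\big],\qquad H(h)=\max_{\zeta\in\mathbb C,\ |\zeta|\le\delta}|h(\zeta)|.$$

**Lemma 6 (Existence of a Witness).** *There is an absolute constant $c_0>0$ with the following property. For every $\delta>0$, every integer $p\ge1$ and every nonzero real polynomial $h$ of order at most $p$, some integer $j$ with $1\le|j|\le1000p$ satisfies*

$$\min_{x\in I_j}|h(x)|\ge c_0|j|^3H(h).\tag{6}$$

**Proof.** See Appendix A.3. ∎

We call any $j\ne0$ satisfying (6) a *witness* for $h$. The hard model has many eigenvalues at each potential witness. Grids of repeated eigenvalues were also used against polynomial methods by Bakshi and Narayanan (2023). Here the corresponding eigenvectors are informative, and the obstruction comes from their sampling noise.

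The model has two parameters: a scale $\delta$ and a nonempty finite set $\mathcal A$ of positive integers. Put

$$N_0=\lceil100(d+\log n)\rceil,\qquad N_j=\Big\lceil\frac k{32j^4}\Big\rceil+N_0,\qquad\Sigma=\delta^2\Big(k+N_0\sum_{j\in\mathcal A}j^2\Big),$$

$$\rho^2=\sqrt\Sigma\,\log^2n+\frac{\lambda^2}{\delta^2}+\frac{\theta^{\ell-1}}s+\theta\Big(\frac\lambda\delta\Big)^{2\ell-2}.\tag{7}$$

**Assumption 3 (Parameters of the Twin Model).** $|\mathcal A|N_0\le k/16$ and $d\rho^2\to0$.

For large $n$, this assumption implies

$$d\le k,\qquad\lambda=o(\delta),\qquad\max\{k/n,\ \log^2n/n\}\le\rho^2,\qquad kd\log n=o(n).\tag{8}$$

Index the blocks by the group $\mathbb F_2^{\log_2k}$, fix a nonzero element $e$, and call the blocks $g$ and $g+e$ *twins*. A character $\chi$ of the group is *coarse* if $\chi(e)=1$ and *fine* otherwise. There are $k/2$ of each kind. Assign a number $\mu_\chi$ to each nontrivial character as follows.

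- For each $j\in\mathcal A$, give the value $j\delta$ to $N_j$ coarse characters and $-j\delta$ to another $N_j$.
- Give each remaining nontrivial coarse character one of the values $\pm\delta$.
- Give each fine character one of the values $\pm\lambda$.

There are enough coarse characters, since $2\sum_{j\in\mathcal A}N_j\le k/3$. The *twin model* has block matrix

$$B_{gg'}=\frac12\Big(1+\sum_{\chi\ne1}\mu_\chi\,\chi(g+g')\Big).$$

Here $\mathscr D=(n/2)I$. The nonzero eigenvalues of $\mathscr L$ are $1$ and the numbers $\mu_\chi$, with eigenvectors $i\mapsto\chi(g(i))$. Thus $\tau=1/2$ and $\bar\lambda=\lambda$. Only the eigenvectors with eigenvalue $\pm\lambda$ distinguish a block from its twin.

**Lemma 7 (Laplacian of the Twin Model).** *Under Assumption 3, the values $\mu_\chi$ can be assigned so that $\max|B_{gg'}-1/2|\to0$. The model is then admissible for large $n$. Moreover, $W$ can be coupled with the sign matrix $S$ of Theorem 1 so that, w.h.p.,*

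$$\Big\|L-\mathscr L-\frac1n\Big(S-\frac12SJ-\frac12JS\Big)\Big\|\le\frac{C\rho}{\sqrt n}.\tag{9}$$

**Proof.** See Appendix A.4. ∎

From now on we use this assignment and this coupling, with $R$ independent of $(W,S)$.

### 3.4 The Embedding of the Twin Model

If a filter has a witness on the grid, its embedding is a part shared by twins, plus noise, plus a remainder much smaller than the noise.

**Lemma 8 (Form of the Embedding).** *Under Assumption 3, the following holds w.h.p. For every nonzero polynomial $h$ that has a witness $j$ with $|j|\in\mathcal A$, we can write*

$$h(L)R=Y_0+SV+q(\hat S)R+E.$$

*Here the columns of $Y_0,V\in\mathbb R^{n\times d}$ are constant on each pair of twin blocks, and $q$ is a polynomial of degree less than $\ell$. The matrix $G=V^TV+\|q\|_{\rm sc}^2I_d$ is invertible, and*

$$\|EG^{-1/2}\|_F^2\le Cn\sqrt{d\rho^2}=o(n).$$

**Proof.** See Appendix A.5. ∎

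The noise looks Gaussian within the blocks, even if each block is viewed in its own direction, chosen after seeing the data. Call $(q,(z_g,w_g,t_g)_g)$ a *test* if:

- $q$ has degree less than $\ell$, and $\|q\|_{\rm sc}=1$;
- the vectors $z_g\in\mathbb R^n$ are block-constant and span a space of dimension at most $d$;
- $w_g\in\mathbb R^d$, $t_g\in\mathbb R$, and $\|z_g\|^2+\|w_g\|^2=1$ for every $g$.

**Lemma 9 (Uniform Normality of the Noise).** *Fix a Lipschitz function $\psi:\mathbb R\to[0,1]$ that is constant on each side of some bounded interval. Under Assumption 3,*

$$\sup_{\rm tests}\ \Big|\frac1n\sum_{i=1}^n\psi\Big(\big(Sz_{g(i)}+q(\hat S)Rw_{g(i)}\big)_i-t_{g(i)}\Big)-\frac1k\sum_g\mathbb E\,\psi(\xi-t_g)\Big|\to0$$

*in probability.*

**Proof.** See Appendix A.6. ∎

## 4 Consistency and Filter Order

### 4.1 Deriving the Lower Bound

Lemmas 8 and 9 show that most pairs of twins have nearly the same distribution along any direction in the embedding. A hyperplane therefore cannot separate them.

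**Theorem 10 (Twins Cannot Be Separated).** *Under Assumption 3, the family of all nonzero polynomials that have a witness $j$ with $|j|\in\mathcal A$ fails on the twin model.*

**Proof.** See Appendix B.1. ∎

Combining this with the filters of Lemma 5 gives the main result.

**Theorem 11 (Order Needed for Consistency).** *Let $48\log n\le d\le n^{o(1)}$.*

1. *The filter $h(x)=x^2$ has error $O(\log^4n/(nk\bar\lambda^4))$ w.h.p. on admissible models. In particular, it is consistent if $4\alpha<1+\kappa$.*

*Now suppose $4\alpha>1+\kappa$, and let $0<\epsilon<\gamma$.*

2. *Every sequence of fixed filters of order at most $n^{\beta-\epsilon}$ fails on some sequence of admissible models. There is also a single sequence of admissible models on which the family of all nonzero polynomials of order at most $n^{\gamma-\epsilon}$ fails.*
3. *If $(1-\kappa)/(1-2\alpha)$ is not an integer, there is a consistent fixed filter of order at most $n^{\beta+\epsilon}$, and a consistent tuned filter of order at most $n^{\gamma+\epsilon}$.*

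**Proof.** See Appendix B.2. ∎

The second lower bound holds for all polynomials on one event. It therefore applies to every way of estimating $\lambda_k$ and designing the filter, including ways that reuse $R$. The tuned filter in Statement 3 uses exact eigenvalues of $L$. Its purpose is to show that the lower bound is sharp, and we do not propose it as a practical method.

### 4.2 Filter Order in Special Cases

**The eigengap $n^{-1/4}$.** For equal blocks, Pydi and Dukkipati (2017) bound the proportion of misclustered vertices by

$$o\Big(\frac{\log^2n}{nk\bar\lambda^4\tau^4}+\frac{n^2e_n^2}k\Big).$$

Statement 1 gives their first term up to logarithmic factors and removes the second. The reason goes back to Rohe et al. (2011), whose analysis rests on $L^2$ being close to $\mathscr L^2$ in Frobenius norm.

**The size of the jump.** When $4\alpha>1+\kappa$, we have $\ell\ge3$, so $\beta\ge(6\alpha-1)/4>(1+3\kappa)/8$. The exponents thus stay bounded away from zero as $\alpha$ decreases to the threshold. If $\kappa\le1/9$, then $\gamma=\kappa$, and the order of the best tuned filter jumps from at most two to $k^{1+o(1)}$. The table gives some values, omitting factors $n^{o(1)}$.

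| $\kappa$ | $\alpha$ | Fixed filter | Tuned filter |
|---|---|---|---|
| 0.1 | 0.27 | $\le2$ | $\le2$ |
| 0.1 | 0.28 | $n^{0.17}$ | $n^{0.1}$ |
| 0.5 | 0.37 | $\le2$ | $\le2$ |
| 0.5 | 0.40 | $n^{0.35}$ | $n^{7/30}$ |

**Any number of signals.** One might try to reduce the cost by using more signals and a lower order. For small $\kappa$ this does not work.

**Theorem 12 (No Saving over Subspace Iteration).** *For every $\alpha\in(1/4,1/2)$ there is $\kappa_0>0$ such that the following hold for $0<\kappa<\kappa_0$.*

1. *If $p,d\ge1$ satisfy $p(d+\log n)\le10^{-7}k$, then the family of all nonzero polynomials of order at most $p$ fails on some sequence of admissible models.*
2. *There is a constant $p$ such that, with $d=k$, running $k$-means on an orthonormal basis of the column space of $L^pR$ is consistent.*

**Proof.** See Appendix B.3. ∎

Statement 2 is the usual guarantee for subspace iteration (see Boutsidis et al., 2015). It shows that, for $d\ge\log n$, the bound $pd=\Omega(k)$ is tight up to a constant.

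## 5 Conclusion

For dense SBMs with polynomially many equal blocks, compressive spectral clustering has a threshold at $\bar\lambda=(nk)^{-1/4}$ that exact spectral clustering does not have. Above it, two multiplications per signal suffice. Below it, Theorem 11 shows that the order must be polynomial in $n$ and gives the exponent. Theorem 12 shows that the saving in matrix-vector products can disappear entirely.

Some questions remain. We have not determined the order when $(1-\kappa)/(1-2\alpha)$ is an integer, which is where the exponents can jump. We have also not determined the full trade-off between $p$ and $d$ for large $\kappa$. Finally, our lower bounds concern linearly separated partitions of $h(L)R$. They do not cover nonlinear steps, such as the row normalization of Tremblay et al. (2016), or methods that find a coarse partition first and then filter again.

## Appendix A. Proofs for Section 3

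### A.1 Proof of Theorem 4

Condition on a graph that satisfies Lemma 2. Let $\mathcal N$ be the numerator of the fraction in (5), and let $h_*=\min_{a\le k}|h(\lambda_a)|$.

Since $(I-\Pi)\mathscr L=0$, we have $\lambda_a(I-\Pi)u_a=(I-\Pi)(L-\mathscr L)u_a$. Hence

$$\|(I-\Pi)h(L)\|_F^2=\sum_ah(\lambda_a)^2\|(I-\Pi)u_a\|^2\le\mathcal N.$$

By Markov's inequality, $\|(I-\Pi)Y\|_F^2\le d\,\mathcal N\log n$ w.h.p.

Let $P$ project onto the span of $u_1,\dots,u_k$. A block-constant vector $v$ equals $\mathscr Lv'$ for some $v'$ with $\|v'\|\le\|v\|/\lambda$. Therefore

$$\|(I-P)v\|\le\big(\|(I-P)L\|+\|L-\mathscr L\|\big)\|v'\|\le2\nu\|v\|/\lambda.$$

For large $n$, this gives $\|h(L)v\|\ge h_*\|Pv\|\ge h_*\|v\|/2$.

The difference of two block means of $Y$ is $v^Th(L)R$ for a block-constant $v$ with $\|v\|^2=2/s$. Its squared norm is distributed as $\|h(L)v\|^2\chi_d^2$, and $\Pr(\chi^2_d\le d/2)\le e^{-d/16}\le n^{-3}$. So w.h.p. all these squared distances are at least $dh_*^2/(4s)$. Lemma 3 now gives (5). ∎

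### A.2 Proof of Lemma 5

We first show that $1-K_m(y)^2\asymp\min\{1,m^2y^2\}$ on $[-1,1]$. For $y=\sin\phi$ with $|\phi|\le\pi/2$,

$$1-K_m(y)^2=\frac2{m^2}\sum_{r,r'=1}^m\sin^2\big((r-r')\phi\big).$$

If $|\phi|\le\pi/(2m)$, the right side is of order $m^2\phi^2\asymp m^2y^2$. Otherwise $m|y|\ge m\sin(\pi/(2m))\ge3/2$, and (4) gives $|K_m(y)|\le2/3$. This proves the claim.

Let $x$ be an eigenvalue of $L$. If $|x|>m\delta$, then $f(x)=1$. Otherwise all factors in the product defining $1-f(x)$ lie in $[0,1]$. With $y=x/(m\delta)$, it follows that

$$1-K_m(y)^2\le f(x)\le\min\{1,\ 1-K_m(y)^2+|\mathcal O|y^2\}.$$

In both cases $f(x)\asymp\min\{1,x^2/\delta^2\}$. So $|h(x)|\asymp(|x|/\delta)^\ell$ when $|x|\le\delta$, and $c\le|h(x)|\le|x|/\delta$ when $|x|\ge\delta$. The bound on the order follows from $\deg f\le2(m-1+|\mathcal O|)$. ∎

### A.3 Proof of Lemma 6

Put $M=1000p$ and rescale so that $\delta=1/M$. Let $m$ be the odd member of $\{p,p+1\}$, and define

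$$\omega(x)=K_m(x)^3(1-x^2)^{40p},\qquad F=h\omega,\qquad F_*=\max_{[-1,1]}|F|.$$

Then $\deg(hK_m^3)\le4p$, $\deg\omega\le83p$ and $\deg F\le84p$.

The weight keeps the maximum away from the endpoints, as in Mhaskar and Saff (1985). Indeed, $|hK_m^3|\le(16/15)^{40p}F_*$ on $[-1/4,1/4]$. For $1/2\le|x|\le1$, the second bound in (3) then gives

$$|F(x)|\le8^{4p}(16/15)^{40p}(3/4)^{40p}F_*=(8\cdot0.8^{10})^{4p}F_*<F_*.$$

So $|F(x_*)|=F_*$ for some $x_*$ with $|x_*|<1/2$.

Choose $j\ne0$ with $|j/M-x_*|\le1/M$. Every point of $I_j$ is within $5/(4M)$ of $x_*$. By the first bound in (3), $|F'|\le128pF_*$ on $[-3/4,3/4]$. Hence $|F|\ge F_*/2$ on $I_j$. On the same interval $|x|\ge3|j|/(4M)$, so (4) gives $|\omega|\le C|j|^{-3}$. Therefore

$$\min_{I_j}|h|\ge c|j|^3F_*.$$

It remains to show that $H(h)\le CF_*$. We have $|\omega|\le1$ on $[-1,1]$ and $|\omega(0)|=1$. By the third bound in (3), $|\omega|\le\mathrm e$ on the disc of radius $1/(83p)$. For $|\zeta|\le1/M$, the Schwarz lemma gives $|\omega(\zeta)-\omega(0)|\le0.083(\mathrm e+1)<1/2$. On that smaller disc, $|F|\le\exp(0.084)F_*$. Thus $H(h)\le3F_*$. All constants here are absolute. ∎

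### A.4 Proof of Lemma 7

Fix the absolute values $|\mu_\chi|$. They satisfy $\sum_{\chi\ne1}\mu_\chi^2\le C\Sigma$. For each $j\in\mathcal A$, split the $2N_j$ characters reserved for $\pm j\delta$ into pairs, and give the two members of each pair opposite signs at random. Give independent random signs to all other characters.

For each $g$, the sum $\sum_{\chi\ne1}\mu_\chi\chi(g)$ is then a Rademacher sum with variance at most $C\Sigma$. By Hoeffding's inequality and a union bound over $g$, some choice of signs satisfies

$$b:=\max|B_{gg'}-1/2|\le C\sqrt{\Sigma\log n}\le C\rho^2/\log n.$$

Take independent uniform variables $U_{ij}\in[0,1]$ for $i\le j$. Let $W_{ij}=\mathbf 1\{U_{ij}\le\mathscr W_{ij}\}$ for $i<j$, and let $S_{ij}=2\cdot\mathbf 1\{U_{ij}\le1/2\}-1$. The matrix $S'=2(W-\mathscr W)-S$ has bounded entries. Those above the diagonal are independent and centered, with variance at most $4b$. The matrix Bernstein inequality and (8) give, w.h.p.,

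$$\|S'\|\le C\big(\sqrt{nb\log n}+\log n\big)\le C\rho\sqrt n.$$

Put $F=(S+S')/n$ and $\Gamma=\operatorname{diag}(F\mathbf 1)$. Then $2W/n=\mathscr L+F$ and $2D/n=I+\Gamma$. W.h.p., $\|F\|\le C/\sqrt n$ and $\|\Gamma\|\le C\sqrt{\log n/n}$. In spectral norm,

$$L=(I+\Gamma)^{-1/2}(\mathscr L+F)(I+\Gamma)^{-1/2}=\mathscr L+F-\tfrac12(\Gamma\mathscr L+\mathscr L\Gamma)+O(\log n/n).$$

Since $\|\mathscr L-J\|\le C\sqrt\Sigma$, replacing $\mathscr L$ by $J$ in the two products costs $O(\rho/\sqrt n)$. Also, $\Gamma J=FJ$ and $J\Gamma=JF$. Replacing $F$ by $S/n$ costs a further $O(\rho/\sqrt n)$, and $\log n/n\le\rho/\sqrt n$ by (8). This proves (9). ∎

### A.5 Proof of Lemma 8

**Step 1: events that do not depend on $h$.** Assume (9) and $\|\hat S\|\le3$. Then $\|L-\mathscr L\|\le C/\sqrt n=o(\lambda)$. By Weyl's inequality, $I=P_c+P_f+P_b$, where the three terms are the spectral projections of $L$ for the ranges

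$$|x|\ge\delta/2,\qquad\lambda/2\le|x|\le2\lambda,\qquad|x|\le C/\sqrt n.$$

We call these ranges coarse, fine and bulk. Their ranks are $k/2$, $k/2$ and $n-k$.

Let $\Pi_c$ project onto the vectors that are constant on each pair of twins. This is the span of the coarse eigenvectors of $\mathscr L$, and $\|\mathscr L(I-\Pi_c)\|=\lambda$. Using the Davis–Kahan theorem for the second bound, we obtain

$$\|L(I-\Pi_c)\|\le2\lambda,\qquad\|(I-\Pi_c)P_c\|\le\frac{\|L-\mathscr L\|}{\delta/2-\lambda}\le\frac C{\delta\sqrt n}=o(1).\tag{10}$$

For $|j|\in\mathcal A$, the spectral projection $P_j$ of $L$ for $I_j$ has rank at least $N_{|j|}\ge100(d+\log n)$. Since $R$ is independent of $L$, Theorem 1 and a union bound show that w.h.p., for all such $j$ and all $w\in\mathbb R^d$,

$$\|P_jRw\|\ge\tfrac12\sqrt{N_{|j|}}\,\|w\|,\qquad\|P_fR\|\le C\sqrt k,\qquad\|R\|\le C\sqrt n.\tag{11}$$

Let $A=\sqrt nLP_b$, so that $\|A\|\le C$. By (9), $A-\hat S$ is the sum of a matrix of rank at most $2k+2$ and a matrix of norm $O(\rho)$. It also has norm $O(1)$. Hence

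$$\|A-\hat S\|_F^2\le C(k+\rho^2n)\le C\rho^2n.$$

Telescoping, and using $\|I-P_b\|_F^2=k$ when $r=0$, gives $\|A^rP_b-\hat S^r\|_F^2\le C\rho^2n$ for $0\le r<\ell$. By Markov's inequality, w.h.p.,

$$\|(A^rP_b-\hat S^r)R\|_F^2\le n\sqrt{d\rho^2}\qquad(0\le r<\ell).\tag{12}$$

The rest of the proof is deterministic. Let $h(x)=\sum_rh_rx^r$ have a witness $j$ with $|j|\in\mathcal A$, and write $H=H(h)>0$.

**Step 2: the coarse part.** Define

$$X=\sum_{|\lambda_a|\ge\delta/2}\frac{h(\lambda_a)}{\lambda_a}u_au_a^TR,\qquad V=\frac1n\Big(I-\frac J2\Big)\Pi_cX,\qquad Y_0=\Big(\mathscr L-\frac{JS}{2n}\Big)\Pi_cX.$$

The columns of $V$ and $Y_0$ lie in the range of $\Pi_c$, and $h(L)P_cR=LX$. By (10), $\|Vw\|\ge\|Xw\|/(4n)$ for all $w$.

Write $LX=L\Pi_cX+L(I-\Pi_c)X$. Apply (9) to the first term and both bounds in (10) to the second. The matrix $E_1=h(L)P_cR-Y_0-SV$ then satisfies

$$\|E_1w\|\le C\Big(\rho+\frac\lambda\delta\Big)\frac{\|Xw\|}{\sqrt n}\le C\rho\sqrt n\,\|Vw\|.\tag{13}$$

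The witness makes $V$ large. By (6), (11) and $N_{|j|}\ge k/(32j^4)$,

$$4n\|Vw\|\ge\|P_jXw\|\ge\frac{c_0|j|^3H}{2|j|\delta}\cdot\frac{\sqrt{N_{|j|}}}2\,\|w\|\ge\frac{c\sqrt k\,H}\delta\|w\|.\tag{14}$$

**Step 3: the Taylor polynomial.** Let $q(y)=\sum_{r<\ell}h_rn^{-r/2}y^r$. Cauchy's estimate $|h_r|\le H\delta^{-r}$ gives

$$|h(x)-q(\sqrt n\,x)|\le2H(|x|/\delta)^\ell\qquad(|x|\le\delta/2).\tag{15}$$

Since $\ell$ is fixed, each coefficient of $q$ is at most $C\|q\|_{\rm sc}$ in absolute value.

By (14), $G$ is invertible. Put $\sigma(w)=\|G^{1/2}w\|$. Then $\|Vw\|\le\sigma(w)$ and $\|q\|_{\rm sc}\|w\|\le\sigma(w)$. Moreover, (14) and (7) give

$$\sqrt k\,H\Big(\frac\lambda\delta\Big)^\ell\|w\|\le C\sqrt{n\theta}\,\Big(\frac\lambda\delta\Big)^{\ell-1}\sigma(w)\le C\rho\sqrt n\,\sigma(w).\tag{16}$$

**Step 4: the fine part.** Let $E_2=h(L)P_fR$. By (11), (15), (16) and $k\theta^{\ell-1}\le\rho^2n$,

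$$\|E_2w\|\le C\sqrt k\Big(\|q\|_{\rm sc}\,\theta^{(\ell-1)/2}+H\Big(\frac\lambda\delta\Big)^\ell\Big)\|w\|\le C\rho\sqrt n\,\sigma(w).$$

**Step 5: the bulk part.** Let $E_3=(h(L)-q(\sqrt nL))P_bR$. By (11), (15), (16) and $s\le2\theta^\ell$,

$$\|E_3w\|\le\frac{C\sqrt n\,H\|w\|}{(\delta\sqrt n)^\ell}=C\sqrt{\frac s{\theta^\ell}}\,\sqrt k\,H\Big(\frac\lambda\delta\Big)^\ell\|w\|\le C\rho\sqrt n\,\sigma(w).$$

Finally, let $E_4=(q(\sqrt nL)P_b-q(\hat S))R$. By (12), $\|E_4\|_F^2\le C\|q\|_{\rm sc}^2\,n\sqrt{d\rho^2}$. Since $\|q\|_{\rm sc}\|G^{-1/2}\|\le1$, we get $\|E_4G^{-1/2}\|_F^2\le Cn\sqrt{d\rho^2}$.

The decomposition in the lemma holds with $E=E_1+E_2+E_3+E_4$. For $i\le3$, (13) and the bounds above say that $\|E_iG^{-1/2}\|\le C\rho\sqrt n$. These matrices have $d$ columns, so their squared Frobenius norms are at most $Cd\rho^2n$. As $d\rho^2\to0$, the lemma follows. ∎

### A.6 Proof of Lemma 9

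In this proof, constants may depend on $\psi$. By Theorem 1, there is an event $\mathcal S$ of probability $1-o(1)$, depending only on $S$, on which $\|\hat S\|\le3$ and every row of $q(\hat S)$ has norm $1+o(1)$. This is uniform over $q$ of degree less than $\ell$ with $\|q\|_{\rm sc}=1$, because such polynomials have bounded coefficients.

Fix a test and $\eta>0$. Let $\Phi$ and $\Phi_0$ be the first and second averages in the lemma. Define

$$\Phi_1(S)=\frac1n\sum_i\mathbb E_\xi\,\psi\big((Sz_{g(i)})_i+\|w_{g(i)}\|\xi-t_{g(i)}\big).$$

**Averaging over $R$.** Condition on $S\in\mathcal S$. The variable $(q(\hat S)Rw_{g(i)})_i$ is centered Gaussian with standard deviation $(1+o(1))\|w_{g(i)}\|$. So $\mathbb E_R\Phi=\Phi_1+o(1)$, uniformly over tests. Also,

$$|\Phi(R)-\Phi(R')|\le\frac Cn\sum_i\big\|(q(\hat S)(R-R'))_{i*}\big\|\le\frac C{\sqrt n}\|R-R'\|_F.$$

For large $n$, Gaussian concentration gives $\Pr(|\Phi-\Phi_1|>\eta\mid S)\le2e^{-c\eta^2n}$.

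**Averaging over $S$.** Flipping $S_{ij}=S_{ji}$ changes $\Phi_1$ by at most $C(|z_{g(i)}(j)|+|z_{g(j)}(i)|)/n$. The squares of these bounds sum to at most $C/n$. McDiarmid's inequality gives $\Pr(|\Phi_1-\mathbb E\Phi_1|>\eta)\le2e^{-c\eta^2n}$.

**The mean.** A Rademacher sum with coefficient vector $z\neq0$ is within Wasserstein-1 distance $C\sum_j|z(j)|^3/\|z\|^2$ of $\|z\|\xi$ (Chen et al., 2011). For block-constant $z$ with $\|z\|\le1$, this distance is at most $C/\sqrt s$. Since $\|z_g\|^2+\|w_g\|^2=1$, we get $\mathbb E\Phi_1=\Phi_0+O(s^{-1/2})$.

Thus, for large $n$ and every test,

$$\Pr\big(\mathcal S\text{ and }|\Phi-\Phi_0|>3\eta\big)\le4e^{-c\eta^2n}.\tag{17}$$

**Uniformity.** Work on $\mathcal S\cap\{\|R\|\le3\sqrt n\}$. All entries of $Sz_g+q(\hat S)Rw_g$ are then $O(\sqrt n)$. So clipping each $t_g$ to $[-n,n]$ leaves $\Phi$ unchanged and changes $\Phi_0$ by $o(1)$.

Write $z_g=s^{-1/2}ZUv_g$, where $U\in\mathbb R^{k\times d}$ has orthonormal columns and $\|v_g\|\le1$. A test is now described by at most $3kd+k+\ell$ real parameters, each bounded by $n$. Both $\Phi$ and $\Phi_0$ are Lipschitz in these parameters with constant $n^{O(1)}$.

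For any fixed $C'$, the set of allowed parameters contains a deterministic $n^{-C'}$-net of size $\exp(O(kd\log n))$, which is $e^{o(n)}$ by (8). Take $C'$ large and apply (17) with a union bound over the net. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 10

Fix $\eta>0$. Let $\psi$ equal $0$ on $(-\infty,-2\eta]$, equal $1$ on $[-\eta,\infty)$, and be linear in between. Work on the events of Lemmas 8 and 9. Take a filter $h$ in the family, a partition that is linearly separated in $Y=h(L)R$, and any matching of clusters to blocks. Decompose $Y$ as in Lemma 8.

For each pair of twins $\{g,g'\}$, choose $w\ne0$ and $t$ such that $Y_{i*}w\ge t$ on the cluster matched to $g$ and $Y_{i*}w\le t$ on the cluster matched to $g'$. Such a choice also exists if either cluster is empty. Scale $(w,t)$ so that $\|G^{1/2}w\|=1$. Let $y_0$ be the common value of $Y_0w$ on the two blocks, and set

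$$(z_g,w_g,t_g)=\big(Vw,\ \|q\|_{\rm sc}\,w,\ t-y_0\big),\qquad(z_{g'},w_{g'},t_{g'})=-(z_g,w_g,t_g).$$

Let $\tilde q=q/\|q\|_{\rm sc}$, or $\tilde q=1$ if $q=0$. These choices form a test, because every $z_g$ lies in the column space of $V$.

Every correctly placed vertex $i$ satisfies

$$\big(Sz_{g(i)}+\tilde q(\hat S)Rw_{g(i)}\big)_i-t_{g(i)}\ge-\|(EG^{-1/2})_{i*}\|.$$

By Lemma 8, the right side is at least $-\eta$ for all but $o(n)$ vertices. By Lemma 9, the fraction of correctly placed vertices is therefore at most

$$\frac1k\sum_g\mathbb E\,\psi(\xi-t_g)+o(1).$$

Twins have opposite thresholds, and for every $t$,

$$\mathbb E\,\psi(\xi-t)+\mathbb E\,\psi(\xi+t)\le\Pr(\xi\ge t-2\eta)+\Pr(\xi\le t+2\eta)\le1+\frac{4\eta}{\sqrt{2\pi}}.$$

So the correct fraction is at most $1/2+0.8\eta+o(1)$, uniformly over the filter, the partition and the matching. ∎

### B.2 Proof of Theorem 11

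**Statement 1.** For $h(x)=x^2$, the numerator of the fraction in (5) is at most $\nu^2\|L\|_F^2\le C\log^3n/n$. The denominator is at least $k\bar\lambda^4/16$.

**Statement 2.** Here $\ell\ge3$, so $\ell/(\ell-1)\le\ell-1$. By (1),

$$2\beta=1-\frac\ell{\ell-1}(1-2\alpha)\ge1-(\ell-1)(1-2\alpha)>\kappa.$$

Decreasing $\epsilon$ only strengthens the claim, so assume $\epsilon<2\beta-\kappa$. Put $\delta=n^{-\beta+\epsilon/2}$. Then $k\delta^2\le n^{-c}$. By (2), the last three terms of (7) are also at most $n^{-c}$. Both $d$ and $N_0$ are $n^{o(1)}$. Assumption 3 therefore holds as soon as

$$|\mathcal A|\le kn^{-c}\qquad\text{and}\qquad\delta^2\sum_{j\in\mathcal A}j^2\le n^{-c}.$$

For a fixed filter, apply Lemma 6 with $p=\lceil n^{\beta-\epsilon}\rceil$ to obtain a witness $j$, and take $\mathcal A=\{|j|\}$. Then $\delta^2j^2\le Cn^{-\epsilon}$, and Theorem 10 applies.

For the second claim, let $p=\lceil n^{\gamma-\epsilon}\rceil$ and $\mathcal A=\{1,\dots,1000p\}$. Since $\gamma\le\kappa$, we have $|\mathcal A|\le Ckn^{-\epsilon}$. Since $3\gamma\le2\beta$, we have $\delta^2\sum_{j\in\mathcal A}j^2\le C\delta^2p^3\le Cn^{-2\epsilon}$. By Lemma 6, every nonzero polynomial of order at most $p$ belongs to the family in Theorem 10.

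**Statement 3.** We may assume $\epsilon<\alpha-\beta$. Put $\delta=n^{-\beta-\epsilon/2}$, so that $\delta\ge\lambda$, and let $h$ be a filter from Lemma 5. In the numerator of (5), each of the first $k$ terms is at most $C\nu^2/\delta^2$, and each other term is at most $C(\nu/\delta)^{2\ell}$. The denominator is at least $ck(\lambda/\delta)^{2\ell}$. By (2), the error is w.h.p. at most

$$C\log n\Big[\frac{\nu^2}{\lambda^2}\Big(\frac\delta\lambda\Big)^{2\ell-2}+s\Big(\frac\nu\lambda\Big)^{2\ell}\Big]\le n^{o(1)}\Big[n^{-(\ell-1)\epsilon}+\frac s{\theta^\ell}\Big].$$

This tends to zero, because $\ell(1-2\alpha)>1-\kappa$ when the ratio in (1) is not an integer.

It remains to choose $m$. For the fixed filter, take the least odd $m\ge1/\delta$. Then $\mathcal O$ is empty, and the order is $O(n^{\beta+\epsilon/2})$.

For the tuned filter, take the least odd $m\ge\min\{k,\delta^{-2/3}\}$. Since $m\delta>\nu$, Lemma 2 gives, w.h.p.,

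$$|\mathcal O|\le\min\Big\{k,\ \frac{\log n}{(m\delta)^2}\Big\}\le m\log n\le m^2.$$

So Lemma 5 applies, and the order is $O(m\log n)$, which is at most $n^{\gamma+\epsilon}$ for large $n$. On the exceptional event $|\mathcal O|>m\log n$, use $h=1$. ∎

### B.3 Proof of Theorem 12

**Statement 1.** For all small $\kappa>0$, the integer $\ell$ equals $\lceil1/(1-2\alpha)\rceil$, which is at least $3$ and does not depend on $\kappa$. Take $\mathcal A=\{1,\dots,1000p\}$ and $\delta=k^{-3}$. The hypothesis gives $|\mathcal A|N_0\le k/16$ and $d\le k$. Hence $\Sigma\le\delta^2(k+k^3)\le2k^{-3}$, and

$$d\rho^2\le\frac{2\log^2n}{\sqrt k}+k^7\lambda^2+k^2\,\frac{\theta^{\ell-1}}n+k^{6\ell-5}\,n\lambda^{2\ell}.$$

We have $(\ell-1)(1-2\alpha)<1$ and $2\ell\alpha>3/2$. So each of $\lambda^2$, $\theta^{\ell-1}/n$ and $n\lambda^{2\ell}$ is a negative power of $n$ whose exponent depends only on $\alpha$. Thus $d\rho^2\to0$ when $\kappa$ is small enough. Lemma 6 and Theorem 10 give the claim.

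**Statement 2.** Let $U=(u_1,\dots,u_k)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $Y=L^pR$. The matrix $U^TR$ is a $k\times k$ standard Gaussian matrix. The norm of each row of its inverse is distributed as $1/|\xi|$, so $\|(U^TR)^{-1}\|\le n^2$ w.h.p. By Lemma 2,

$$\|Y(U^TY)^{-1}-U\|=\|(I-UU^T)L^pR(U^TR)^{-1}\Lambda^{-p}\|\le Cn^{5/2}(2\nu/\lambda)^p.$$

This is $o(1)$ for a large enough constant $p$. Also, $(I-\Pi)U\Lambda=(I-\Pi)(L-\mathscr L)U$ gives $\|(I-\Pi)U\|\le2\nu/\lambda$.

An orthonormal basis $Q$ of the column space of $Y$ therefore satisfies $\|(I-\Pi)Q\|=o(1)$. It follows that $\|(I-\Pi)Q\|_F^2=o(k)$. Since $Q$ and $\Pi$ both have rank $k$, we also have $\|Q^Tv\|\ge\|v\|/2$ for every block-constant $v$. The block means of $Q$ are thus at squared distance at least $1/(2s)$, and Lemma 3 shows that the error is $o(1)$. ∎
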